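# Root-n Independent Component Analysis in Exponentially High Dimension under Pairwise Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study independent component analysis when the dimension $p$ and the unknown number of factors may both be far larger than the number $n$ of IID observations. The factors have exponential moments and cumulant series of finite radius, as normal inverse Gaussian factors do, and Gaussian noise of any covariance is allowed. The one structural condition is pairwise separation: for any two factors, some combination of $s$ variables is uncorrelated with the first and has correlation at least a fixed constant with the second. For $s=2$ this is a quantitative form of the classical identifiability condition, and it allows dense and overcomplete mixing. We show that $n\ge Cs\log p$ observations determine the number of factors and estimate the whole mixing matrix, up to the order and scale of its columns, at the optimal entrywise rate $\sqrt{\log p/n}$. The running time is polynomial for fixed $s$. If also $\log p\le n^{1-\nu}$ for some $\nu>0$, mixing coefficients relative to a well-correlated reference have confidence intervals of length $O_P(n^{-1/2})$. Loadings behave differently. With $s$-sparse loadings, a well-conditioned covariance, $p\ge s^3$ and a class containing a normal inverse Gaussian law, the minimax rate for one loading is $n^{-1/2}+s\log p/n$.

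Keywords: High-dimensional inference, Number of factors, Overcomplete mixing, Statistically independent factor

## 1 Introduction

Large panels of interest rates, prices or biological measurements are usually summarised by latent factors, and the number of series often exceeds the number of observations. Independent component analysis (ICA) represents the data as a linear mixture of independent non-Gaussian factors (Comon; 1994). Two matrices describe this relation. The loading matrix builds the factors from the variables. The mixing matrix gives the response of each variable to each factor. It is the mixing matrix that turns factor forecasts into forecasts of the data, and that contains the total effects of a linear causal model (Shimizu et al.; 2006).

In fixed dimension the theory is well developed. The mixing matrix is identifiable when no two columns are proportional, even with more factors than variables (Kagan et al.; 1973; Eriksson and Koivunen; 2004). There are efficient estimators for the square model (Chen and Bickel; 2006), moment estimators for noisy models (Bonhomme and Robin; 2009) and polynomial-time methods for overcomplete models (Goyal et al.; 2014). In growing dimension, Auddy and Yuan (2025) proved that recovering the columns in Euclidean angle needs $n$ of order $p$. They also obtained normal approximations, for an estimator that needs $n$ of order at least $p^2$.

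Further structure is therefore commonly imposed. Sparsity of the mixing matrix was used by Hyvärinen and Raju (2002) and Abrahamsen and Rigollet (2018), and sparsity of the loadings by Zhang et al. (2009). For $p>n$, Wang and Drton (2020) treated acyclic models of bounded in-degree. Bing et al. (2020) obtained entrywise rates for factor models in which each factor has variables that respond to it alone. Our starting point is the sparse-group ICA of Chen et al. (2018). They select the number of factors and a sparse loading matrix together, study asymptotic normality of the loadings for fixed $p$, and then estimate the mixing matrix by regression in order to predict yield curves. This raises the question of which of these quantities can be learned, and how accurately, when $p$ is much larger than $n$.

Regression suggests a cautious answer. Debiased estimators of one coefficient are root-$n$ normal when $s\log p=o(\sqrt n)$ (Zhang and Zhang; 2014; Javanmard and Montanari; 2014), and this order is sharp in Gaussian models (Ren et al.; 2015; Cai and Guo; 2017). Mackey et al. (2018) and Jin et al. (2025) relaxed the requirement by using higher cumulants of a non-Gaussian treatment noise; see Reizinger et al. (2025) for the link with ICA. These results assume known roles for the variables and consistent estimates of the nuisance regressions.

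We show that the number of factors and the mixing matrix can be learned under a quantitative form of the classical identifiability condition. Each pair of factors has to be distinguishable by some combination of $s$ variables. Under this condition and conditions on the factor laws and the noise, of order $s\log p$ observations suffice, and the rates of convergence do not depend on $s$. Models with $s$-sparse loadings satisfy the separation condition, so root-$n$ inference on mixing coefficients extends up to $s\asymp n/\log p$. Many models with no sparsity satisfy it with $s=2$. These include every acyclic linear network in which each variable's own disturbance explains a fixed share of its variance. We also show that the loadings keep the $\sqrt n/\log p$ barrier of regression.

Several tools are borrowed. Removing factors one at a time by linear forms is the device behind the Darmois–Skitovich theorem (Kagan et al.; 1973). The suppression of small perturbations by high cumulants is used by Jin et al. (2025), and geometrically decreasing thresholds by Netrapalli et al. (2014). Here the perturbations are of constant size and come from up to exponentially many unknown factors. The main steps are a test that finds all factors without spurious ones, and a contraction that removes their mutual contamination with constants free of the dimension.

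Section 2 presents the model, the estimator and its properties. Section 3 gives lower bounds. Section 4 verifies the separation condition for yield curve models and linear networks, and Section 5 concludes. The proofs are in the Appendix.

## 2 ICA with Separated Factors

### 2.1 Classical and sparse-group independent component analysis

Let $\mathbf X=(X_1,\dots,X_p)^\top$ be centred with covariance $\Sigma$. Classical ICA assumes that

$$\mathbf Z=B\mathbf X \tag{1}$$

has independent components of unit variance for an invertible loading matrix $B$. Sparse-group ICA takes $B$ to be a sparse $q\times p$ matrix with $q$ unknown. We work with the representation

$$\mathbf X=A\mathbf Z+\mathbf W,\qquad A=(a_1,\dots,a_q)\in\mathbb R^{p\times q}, \tag{2}$$

where $Z_1,\dots,Z_q$ and the noise $\mathbf W$ are independent. The number $q\ge1$ may exceed $p$, and a loading matrix need not exist. The columns of $A$ are identifiable only up to order and scale, since a Gaussian component of a factor can be moved into $\mathbf W$.

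We observe $n$ IID copies of $\mathbf X$ and put $\tau=\sqrt{\log p/n}$. We assume $p\ge n$. A smaller $p$ is covered by appending independent standard normal variables, which replaces $\log p$ by $\log n$.

### 2.2 Separated factors

A *form* is a random variable $V=b^\top\mathbf X$. It is *$s$-sparse* if $b$ has at most $s$ nonzero entries. We write $\|V\|$ for its standard deviation and $V(k)=b^\top a_k$ for its exposure to $Z_k$. By independence,

$$\sum_k V(k)^2\le\|V\|^2. \tag{3}$$

Let $\kappa_m$ denote the $m$th cumulant. Fix $L\ge2$, $\gamma\in(0,1]$ and $\nu\in(0,1)$. We use three conditions.

**C1.** The laws of $Z_1,\dots,Z_q$ belong to a weakly compact set $\mathcal F$. Every law in $\mathcal F$ has mean zero, variance one and $Ee^{|Z|/L}\le2$, and its series $\sum_m\kappa_mt^m/m!$ has radius of convergence less than $L$.

**C2.** For each $l\le q$ there are $s$-sparse forms with $\|V\|=1$ and $V(l)\ge\gamma$. For each $k\le q$ with $k\ne l$, one of them has $V(k)=0$.

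**C3.** The noise is a finite sum $\mathbf W=\mathbf G+\sum_{k>q}a_kZ_k$ of independent terms. The vector $\mathbf G$ is centred Gaussian with any covariance. Each $Z_k$, $k>q$, is standardised, has $Ee^{|Z_k|/L}\le2$, and satisfies $|V(k)|\le n^{-\nu}\|V\|$ for all $s$-sparse $V$.

Among laws with an exponential moment, the radius in C1 is infinite only when the moment generating function is entire and has no zeros, as for the Gaussian and Poisson laws. Normal inverse Gaussian (NIG) laws with parameters in a compact subset of the open parameter space satisfy C1. So does any finite family of Laplace, gamma, logistic or bounded laws. The individual factor laws are unknown.

If (1) holds with $s$-sparse rows, then C2 holds with $\gamma=1$ and $V=Z_l$. In general C2 is much weaker, because a form has to remove only one other factor. For a fixed model, C2 holds with $s=2$ and some $\gamma>0$ exactly when the columns of $A$ are nonzero and pairwise non-proportional.

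Condition C3 allows $\mathbf W=0$, Gaussian noise, and any number of individually weak non-Gaussian shocks.

Summing $a_l^\top\Sigma^+a_l\ge\gamma^2$ over $l$ gives $q\le p/\gamma^2$. Below, $C$ and $c$ denote positive constants that depend only on $\mathcal F,L,\gamma,\nu$.

### 2.3 Estimation of mixing matrix

For a tuple of forms $\pi=(V_1,\dots,V_m)$ write $\pi(k)=\prod_iV_i(k)$, and define

$$K(\pi)=\sum_{k\le q}g_{km}\,\pi(k),\qquad g_{km}=\kappa_m(Z_k)/m!. \tag{4}$$

If $\mathbf W$ is Gaussian and $m\ge3$, this is the joint cumulant of $V_1,\dots,V_m$ divided by $m!$.

By (3), a form has only boundedly many large exposures. We can therefore isolate one term of (4) by removing the large competitors through C2 and suppressing the others by a high power. This leaves a small bias of constant order, which the last step removes.

Put $a=\gamma/(4L)$, $c_1=(a/4L)^4$ and $D=2L/c_1$. The tuning constants $\varepsilon,r,\eta,m_0,m_1,\delta$ are fixed in Appendix A.1. The order $m$ always ranges over $m_0\le m\le m_1$. Steps 1 to 3 use the first half of the sample, and Step 4 uses the second half.

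**Step 1 (a net of forms).** Construct a finite set $\mathcal S$ of $s$-sparse forms of norm at most one, such that every unit $s$-sparse form is within $\delta$ of $\mathcal S$. Compute estimates $\widehat K$ of (4) on $\mathcal S^m$. Lemma 1 gives the construction.

**Step 2 (the number of factors).** A candidate consists of an order $m$, a tuple $\pi\in\mathcal S^{\lfloor m/2\rfloor}$ and a form $U\in\mathcal S$. Filling each argument list to length $m$ with copies of $U$, set

$$\widehat\lambda=\widehat K(\pi,U,\dots,U),\qquad \widetilde x(V)=\widehat K(\pi,U,\dots,U,V)/\widehat\lambda .$$

Accept the candidate if $|\widehat\lambda|\ge a^m$ and

$$|\widehat K(\pi,\pi',V)-\widetilde x(V)\widehat K(\pi,\pi',U)|\le\varepsilon^{m/8} \tag{5}$$

for all $V\in\mathcal S$ and $\pi'\in\mathcal S^{m-1-\lfloor m/2\rfloor}$. Link two accepted candidates $(U,\widetilde x)$ and $(U',\widetilde x')$ if

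$$\max_{V\in\mathcal S}|\widetilde x'(V)-\widetilde x'(U)\widetilde x(V)|\le\gamma/2. \tag{6}$$

Let $\widehat q$ be the number of linked classes, and keep one member $(U_l,\widetilde x_l)$ of each.

**Step 3 (instruments).** Let $H_l=\{k\ne l:|\widetilde x_k(U_l)|>\varepsilon\}$. For each $k\in H_l$ choose $V\in\mathcal S$ with $|\widetilde x_k(V)|\le2\eta$ and $|\widetilde x_l(V)|\ge\gamma/2$. Add copies of $U_l$ to obtain a list $V_{l1},\dots,V_{lr}$.

Let $\pi_{lm}$ be the tuple of length $m-1$ that contains each $V_{li}$ with multiplicity $\mu_m=\lfloor m/(4r)\rfloor$, together with $d_m=m-1-r\mu_m$ further copies of $U_l$. Let $m(l)$ be the first order with $|\widehat K(\pi_{lm},U_l)|\ge D^{-2m}/2$.

Let $\mathcal V$ consist of all $U_l$ and $V_{li}$, the variables $X_j$, and any bounded number of further forms of interest. The last two groups are rescaled by their estimated standard deviations to have norms in $[1/2,1]$. This rescaling is undone in the output.

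**Step 4 (joint correction).** For $V\in\mathcal V$, estimate $K(\pi_{lm},V)$ by $y_{lm}(V)$. To do so, insert into the moment–cumulant formula the sample means of the required products, each product clipped to $[-1/\tau,1/\tau]$.

The unknowns are collected in a vector $\vartheta=(x_l(V),\,D^{-5m}h_{lm})$, indexed by $l$, $V\in\mathcal V$ and $m$. With $u_l=U_l(l)$, its target $\vartheta^*$ is given by

$$x_l^*(V)=V(l)/u_l,\qquad h_{lm}^*=g_{lm}u_l^m .$$

Write $x_k(\pi)$ for the product of $x_k$ over a tuple. Fix a piecewise polynomial $C^2$ function $\chi$ with values in $[0,1]$, equal to zero on $[-2,2]$ and to one outside $[-3,3]$. The contribution of the other factors at threshold $t$ is

$$R^t_{lm}(V;\vartheta)=\sum_{k\ne l}\chi\big(x_k(U_l)/t\big)\,h_{km}\,x_k(\pi_{lm})\,x_k(V). \tag{7}$$

Define a map $\Psi$ from arrays $z=(z_{lm}(V))$ to parameter vectors by

$$x_l(V)=\frac{z_{l,m(l)}(V)}{z_{l,m(l)}(U_l)},\qquad h_{lm}=\frac{z_{lm}(U_l)}{x_l(\pi_{lm})}. \tag{8}$$

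Start from $\vartheta^0=\Psi(y)$. With a large constant $C_1$, perform $\lceil3\log_2n\rceil$ updates

$$\vartheta^{i+1}=\Psi\big(y-R^{t_i}(\vartheta^i)\big),\qquad t_i=\max(2^{-i}\eta,\ C_1\tau). \tag{9}$$

Denote the final exposures by $\widehat x_l(V)$ and set $\widehat A_{jl}=\widehat x_l(X_j)$. If any step is undefined, return zero.

### 2.4 Asymptotic properties

Theorem 1 concerns the number of factors and the whole mixing matrix.

**Theorem 1.** *Assume C1 to C3 and $n\ge Cs\log p$. With probability at least $1-1/p$, we have $\widehat q=q$ and, after relabelling the factors, $c_1\le|u_l|\le1$ and*

$$\big|\widehat A_{jl}-A_{jl}/u_l\big|\le C\,\|X_j\|\sqrt{\frac{\log p}{n}}\qquad\text{for all } j\le p,\ l\le q.$$

*The estimator takes at most $p^{Cs}$ arithmetic operations.*

Theorem 2 treats a single coefficient, with the factors labelled as in Theorem 1. Let $V$ and $V'$ be fixed forms of unit variance, not necessarily sparse, and put

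$$\theta=V(l)/V'(l),\qquad \widehat\theta=\widehat x_l(V)/\widehat x_l(V').$$

Thus $\theta$ is the response of $V$ to a move in factor $l$ that shifts the reference $V'$ by one unit.

For a confidence interval, run Step 4 separately on a fixed number $T\ge2$ of equal batches, as in Ibragimov and Müller (2010). Let $\bar\theta$ and $S$ be the mean and standard deviation of the $T$ estimates. Constants may then depend on $T$.

**Theorem 2.** *Assume the conditions of Theorem 1, $\log p\le n^{1-\nu}$ and $|V'(l)|\ge\gamma$. Then, uniformly over these models,*

$$\widehat\theta-\theta=\frac2n\sum_{i>n/2}\varphi(\mathbf X_i)+O_P(n^{-1}).$$

*The function $\varphi$ depends only on the model and the first half of the sample. Given that half, $E\varphi=0$ and $E\varphi^4\le C$. In particular, $\sqrt{n/2}\,(\widehat\theta-\theta)/\sigma\to N(0,1)$ if $\sigma^2=E\varphi^2$ is bounded away from zero. Whatever the value of $\sigma$, the interval*

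$$\bar\theta\pm\big(t_{T-1,1-\alpha/2}\,S/\sqrt T+n^{-0.55}\big)$$

*has length $O_P(n^{-1/2})$ and coverage at least $1-\alpha-o(1)$, uniformly.*

Theorem 3 returns to the loading matrix of sparse-group ICA.

**Theorem 3.** *Assume C1, C3, $n\ge Cs\log p$ and $\log p\le n^{1-\nu}$. Suppose that (1) holds with $s$-sparse rows and that the eigenvalues of $\Sigma$ lie in $[1/L,L]$. Then there is an estimator such that, up to the order and signs of the rows, each entry satisfies*

$$\widehat B_{lj}-B_{lj}=O_P\Big(\frac1{\sqrt n}+\frac{s\log p}{n}\Big),$$

*uniformly over these models.*

## 3 Lower Bounds

The next theorem shows that the rate and the sample size in Theorem 1, and the rate in Theorem 3, cannot be improved in general. All models used in it satisfy C1 to C3 with Gaussian noise, have $s$-sparse loadings, and meet the eigenvalue condition of Theorem 3.

**Theorem 4.** *The following hold for all large $n$.*

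*(a) For every estimator $\widehat A$ there is a model with $q=1$ in which, with probability at least $1/2$,*

$$\inf_{u\in\mathbb R}\max_j|u\widehat A_{j1}-A_{j1}|/\|X_j\|\ge c\sqrt{\log p/n}.$$

*(b) Suppose that $\mathcal F$ contains a law of finite $\chi^2$ divergence from $N(0,1)$, that $p\ge s^3$ and that $n\le cs\log p$. Then every estimator of $q$ is wrong with probability at least $1/3$ in some model.*

*(c) Suppose that $\mathcal F$ contains a law with Lipschitz log-density, such as an NIG law, and that $3\le s\le p^{1/3}$. Then every estimator of $|B_{12}|$ has error at least*

$$c\big\{n^{-1/2}+\min(1,\,s\log p/n)\big\}$$

*with probability at least $1/3$ in some model with $q=1$.*

Under the conditions of (c), root-$n$ inference for the loadings cannot hold uniformly once $s\log p/\sqrt n\to\infty$. For the mixing coefficients it remains available by Theorem 2.

## 4 Application in Yield Curves and Linear Networks

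### 4.1 Yield curves with non-Gaussian pricing errors

Let $\mathbf X=\Phi\mathbf F+\mathbf e$ be yields driven by a fixed number $q_0$ of standardised common factors. Suppose that the factors and the pricing errors $e_j$ are all independent, with standardised laws in $\mathcal F$. Counting the errors as factors gives (2) with $q=q_0+p>p$.

Assume that the rows of $\Phi$ are bounded, and that the standard deviations of the errors are bounded and within a constant ratio of each other. Assume also that there are three disjoint sets $I$ of $q_0$ maturities for which $\Phi_I^{-1}$ is bounded. These sets need not be known.

A coordinate of $\Phi_I^{-1}\mathbf X_I$ has correlation bounded away from zero with one common factor. It has no exposure to the other common factors or to the errors outside $I$. For $j\notin I$, the form $X_j-\Phi_j\Phi_I^{-1}\mathbf X_I$ has correlation bounded away from zero with $e_j$. It has no exposure to the common factors or to the errors outside $I\cup\{j\}$.

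One of the three sets avoids any two given maturities. Hence C2 holds with $s=q_0+1$, however small the pricing errors are.

### 4.2 Dense linear networks

Let $\widetilde A_{jl}=A_{jl}/\|X_j\|$ and $q\ge2$. If every pair of columns of $\widetilde A$ has a $2\times2$ minor of absolute value at least $2\gamma$, then C2 holds with $s=2$. Indeed, if the minor for columns $k,l$ uses rows $i,j$, the form

$$\widetilde A_{ik}X_j/\|X_j\|-\widetilde A_{jk}X_i/\|X_i\|$$

has norm at most two and no exposure to $Z_k$, and its exposure to $Z_l$ is that minor up to sign.

**Corollary 1.** *Let $\mathbf X=\Lambda\mathbf X+\mathbf e$, where $\Lambda$ is supported on an unknown directed acyclic graph with any number of edges. Let the $e_j$ be independent with standardised laws in a class $\mathcal F$ as in C1, and let $\|e_j\|\ge\rho\|X_j\|$ for a fixed $\rho>0$. If $n\ge C\log p$, a polynomial-time estimator recovers every total effect $[(I-\Lambda)^{-1}]_{jl}$ to within $C\tau\|X_j\|/\|X_l\|$, simultaneously, with probability at least $1-1/p$. Here $C$ depends on $\mathcal F$ and $\rho$.*

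The minor condition also covers feedback. Suppose that $\|\Lambda\|_{\mathrm{op}}\le\rho<1$ and that the disturbance variances are bounded above and away from zero. The symmetric part of $(I-\Lambda)^{-1}$ is then at least $(1-\rho)I/4$, so the principal $2\times2$ minors are bounded below. The variances of the $X_j$ are bounded, and C2 again holds with $s=2$.

## 5 Conclusion

Under pairwise separation and the stated distributional conditions, the dimension enters the estimation of the number of factors and of the mixing matrix only through its logarithm. Single mixing coefficients can be estimated at the parametric rate. This holds for dense and overcomplete models, and for sparse-group models up to $s\asymp n/\log p$. The loadings incur the additional error $s\log p/n$.

The results are theoretical. The constants, the cumulant orders and the exponent of the running time grow very quickly as $\gamma$ decreases, and no claim is made about practical sample sizes or efficiency of the asymptotic variance. We have not treated dependent observations, or non-Gaussian shocks that are too strong for C3 and too weak for C2.

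## A Appendix

### A.1 Constants and Proof of Theorem 1

**Cumulants.** For complex $|t|\le1/(2L)$ we have $|Ee^{tZ_k}-1|\le\sqrt2-1$, so $|\log Ee^{tZ_k}|\le1$. Cauchy's estimate gives

$$|g_{km}|\le(2L)^m. \tag{10}$$

Call $m$ *good* for a factor $k\le q$ if $|g_{km}|>L^{-m}$. By C1, every law in $\mathcal F$ has infinitely many good orders. Cumulants are continuous on $\mathcal F$ by uniform integrability. Compactness therefore gives, for every $m_0$, an $m_1$ such that each law in $\mathcal F$ has a good order in $[m_0,m_1]$.

**Constants.** The letter $M$ denotes constants that depend only on $L$ and $\gamma$. It takes finitely many values in the proof. Choose $\varepsilon\le1/4$ so that $M\varepsilon^{1/8}\le1/2$ for the largest of them. A term $M^m\varepsilon^{m/8}$ can then be taken smaller than any of the lower bounds of the form $M^{-m}$ that occur below. Next choose, in this order,

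$$r=\lceil4D^2/\varepsilon^2\rceil,\qquad \eta=\varepsilon^{2r}/4,\qquad m_0\ge\max\{16r,\ 3+8/\nu,\ \log_2(2/\eta)\},$$

then $m_1$ as above, and finally $\delta=\varepsilon^{m_1}/r$.

By (3) and Bernstein's inequality, forms of norm at most one are uniformly sub-exponential. Products of at most $m_1$ such forms thus have bounded moments of every order.

Suppose that all but one of the forms in such a tuple $\pi$ are $s$-sparse. By C3, (3) and (10), the weak shocks contribute at most $(2L)^mn^{-\nu(m-3)}$ to its normalised cumulant. Hence

$$|\operatorname{cum}(\pi)/m!-K(\pi)|\le C/n. \tag{11}$$

**Lemma 1.** *If $n\ge Cs\log p$, Step 1 can be carried out so that, with probability at least $1-p^{-2}$, the set $\mathcal S$ has the stated properties, $|\mathcal S|\le p^{Cs}$, and $|\widehat K-K|\le\delta$ on every $\mathcal S^m$.*

*Proof.* Let $\|\cdot\|_*$ be the empirical $L^2$ norm on the first $n_0=\lceil C's\log p\rceil\le n/4$ observations. For each of the at most $p^s$ supports, take an orthonormal basis of the corresponding space of forms. Sub-exponential tails and a union bound show that, with probability at least $1-p^{-4}$, all observed values of these basis forms are $O(s\log p)$. On this event $\|V\|_*\le\Gamma\|V\|$ for all $s$-sparse $V$, where $\Gamma=Cs^{3/2}\log p$.

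For a fixed unit form, the Paley–Zygmund and Chernoff inequalities give $P(\|V\|_*\le2c)\le e^{-c'n_0}$. Apply this on a $c/\Gamma$-net of each unit sphere. If $C'$ is large, then outside a further event of probability $p^{-4}$ we have $\|V\|_*\ge c\|V\|$ for all $s$-sparse $V$.

For each support, take a grid that is $c\delta'$-dense, in the norm $\|\cdot\|_*$, in the ball $\{\|V\|_*\le\Gamma\}$. The grids have at most $p^{Cs}$ points in total. They contain a form within $\delta'$ of every unit $s$-sparse form.

Use the next $n/4$ observations to estimate, by medians of block means, the mean of every product of at most $m_1$ grid forms and the variances needed in Step 3. With $k$ blocks, such an estimate has error at most $C\sqrt{k/n}$ standard deviations with probability at least $1-e^{-k/8}$ (Lugosi and Mendelson; 2019). Take $k$ to be a large multiple of $s\log p$. Since $n\ge Cs\log p$, all errors are then at most $\delta'\prod_i\|V_i\|$, with probability at least $1-p^{-4}$.

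Divide each nonzero grid form by $1+\delta'$ times its estimated standard deviation, and call the result $\mathcal S$. The moment estimates are scale equivariant. Insert them into the moment–cumulant formula to obtain $\widehat K$. For small $\delta'$ the claims follow, using (11). ∎

From now on we condition on a first half of the sample for which Lemma 1 holds.

**Lemma 2.** *For each $l\le q$ and each length $d\ge m/2-1$, there are $U\in\mathcal S$ and $\pi\in\mathcal S^d$ with*

$$U(l)\ge\gamma/2,\qquad \pi(l)\ge(\gamma/2)^d,\qquad \sum_{k\le q,\,k\ne l}|\pi(k)|\le2\varepsilon^{m/4}.$$

*Proof.* Choose $U$ by C2. By (3), at most $\varepsilon^{-2}\le r$ indices $k\neq l$ have $|U(k)|>\varepsilon$. For each of them, put into $\pi$ a form of $\mathcal S$ with $|V(k)|\le\delta$ and $V(l)\ge\gamma/2$. Fill the remaining places with $U$. These indices contribute at most $r\delta$ to the sum. The others contribute at most $\varepsilon^{d-r-2}\sum_kU(k)^2$, and $d-r-2\ge m/4$. ∎

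**Lemma 3.** *Step 2 returns $\widehat q=q$. After relabelling, $|u_l|\ge c_1$ and $|\widetilde x_l(V)-V(l)/u_l|\le\eta$ for all $V\in\mathcal S$.*

*Proof.* Say that a candidate *represents* $l$ if $|U(l)|\ge c_1$ and $|\widetilde x(V)-V(l)/U(l)|\le\eta$ on $\mathcal S$. If either $\pi$ or $\pi'$ is a tuple from Lemma 2 for $l$, then (10) gives

$$\big|\widehat K(\pi,\pi',V)-g_{lm}\pi(l)\pi'(l)V(l)\big|\le3(2L)^m\varepsilon^{m/4}. \tag{12}$$

*Every factor is represented by an accepted candidate.* Take $m$ good for $l$, and take $\pi$ and $U$ from Lemma 2. When all remaining arguments equal $U$, the main term in (12) is at least $(\gamma/2L)^m=(2a)^m$ in absolute value. Thus $|\widehat\lambda|\ge a^m$, and (12) gives

$$|\widetilde x(V)-V(l)/U(l)|\le M^m\varepsilon^{m/4}\le\eta.$$

A second use of (12) bounds the left side of (5) by $M^m\varepsilon^{m/4}\le\varepsilon^{m/8}$. The candidate is accepted.

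*Every accepted candidate represents a factor.* Put $d=\lfloor m/2\rfloor$. Acceptance implies

$$\Big|\sum_{k\le q}g_{km}\pi(k)U(k)^{m-d}\Big|\ge a^m/2.$$

Since $\sum_kU(k)^2\le1$, some $l$ satisfies

$$|g_{lm}\pi(l)|\,|U(l)|^{m-d-2}\ge a^m/2.$$

Hence $|g_{lm}\pi(l)|\ge a^m/2$. By (10) and $m-d-2\ge m/4$, we also get $|U(l)|\ge c_1$.

Now take $\pi'$ from Lemma 2 for this $l$. The coefficient $g_{lm}\pi(l)\pi'(l)$ in (12) has absolute value at least $M^{-m}$, and so does $\widehat K(\pi,\pi',U)$. Divide (5) by the latter and use (12). This gives

$$|\widetilde x(V)-V(l)/U(l)|\le M^m\varepsilon^{m/8}\le2^{-m}\le\eta.$$

*The links are correct.* If two candidates represent the same factor, the left side of (6) is at most $M\eta<\gamma/2$. Suppose instead that $\widetilde x$ represents $k$ and $\widetilde x'$ represents $l\ne k$. By C2 there is $V\in\mathcal S$ with $|V(k)|\le\delta$ and $V(l)\ge\gamma-\delta$. The left side of (6) is then at least $\gamma-M(\eta+\delta)>\gamma/2$. So the classes correspond exactly to the factors. ∎

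Lemma 3, (3) and (10) give, for $V\in\mathcal V$,

$$\sum_{k\le q}x_k^*(V)^2\le D^2,\qquad |h_{km}^*|\le D^m,\qquad |h_{km}^*|\ge D^{-m}\ \text{ if $m$ is good for $k$}. \tag{13}$$

Each $k\in H_l$ has $|x_k^*(U_l)|\ge\varepsilon/2$, so $|H_l|\le r$. The forms required in Step 3 exist by C2. By construction:

- $|x_l^*(V_{li})|\ge\gamma/4\ge2/D$ for all $i$;
- if $k\in H_l$, then $|x_k^*(V_{li})|\le3\eta$ for some $i$;
- if $k\notin H_l$ and $k\ne l$, then $|x_k^*(U_l)|\le2\varepsilon$.

Put $z_{lm}^*(V)=h_{lm}^*x_l^*(\pi_{lm})x_l^*(V)$, which is the $l$th term of $K(\pi_{lm},V)$. Let $\mathcal B_t=\{\vartheta:\|\vartheta-\vartheta^*\|_\infty\le t\}$. For a function $F$ on $\mathcal B_t$, let $[F]_j$ be the sum, over all partial derivatives of order $j$, of their largest absolute values on $\mathcal B_t$.

**Lemma 4.** *For $0<t\le\eta$, the function $R=R^t_{lm}(V;\cdot)$ satisfies*

$$[R]_0+[R]_1\le M^m\varepsilon^{m/4},\qquad [R]_2\le C, \tag{14}$$

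$$|K(\pi_{lm},V)-R(\vartheta^*)-z_{lm}^*(V)|\le M^m(\varepsilon t)^{m/4}. \tag{15}$$

*Proof.* Write $d=d_m\ge3m/4-1$ and $w_k=|x_k^*(U_l)|$. The $k$th term of (7) is $w^d\chi(w/t)$, evaluated at $w=x_k(U_l)$, times a monomial of degree at most $m+1$. The quantities $[\cdot]_0,[\cdot]_1,[\cdot]_2$ of this monomial are at most $M^m$. For $j\le2$, the $j$th derivative of $w^d\chi(w/t)$ is bounded by $Md^2|w|^{d-j}$, because the derivatives of $\chi(w/t)$ vanish unless $|w|\le3t$.

Let $k\notin H_l$. If $w_k\le t$, the term vanishes on all of $\mathcal B_t$. Otherwise $|x_k(U_l)|\le2w_k$ on $\mathcal B_t$. The term then contributes at most

$$M^mw_k^{d-2}\le M^m\varepsilon^{m/4}w_k^2$$

to each of $[R]_0,[R]_1,[R]_2$. These bounds sum to $M^m\varepsilon^{m/4}$ by (13).

Let $k\in H_l$. The term contains a factor $x_k(V_{li})^{\mu_m}$ with $|x_k(V_{li})|\le4\eta=\varepsilon^{2r}$ on $\mathcal B_t$. Since $\mu_m-1\ge m/(8r)$, it contributes at most $M^m\varepsilon^{m/4}$ to $[R]_0$ and $[R]_1$, and at most $M^m$ to $[R]_2$. There are at most $r\le m$ such terms. This proves (14).

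The difference in (15) involves only the terms with $w_k\le3t$. By (13) it is at most $M^mt^{d-2}$. Now use $d-2\ge m/2$ and $t\le\varepsilon$. ∎

Lemma 4 implies

$$|K(\pi_{lm},V)-z^*_{lm}(V)|\le M^m\varepsilon^{m/4}. \tag{16}$$

For good $m$ we have $|z_{lm}^*(U_l)|\ge D^{-2m}$. Hence $m(l)$ exists, and $|z^*_{l,m(l)}(U_l)|\ge D^{-2m(l)}/4$.

**Lemma 5.** *The map $\Psi$ is defined on the box $\mathcal Z=\{z:|z_{lm}(V)-z^*_{lm}(V)|\le D^{-3m}\text{ for all }l,m,V\}$, and $\Psi(z^*)=\vartheta^*$. Each coordinate of $\Psi$ depends on at most $r+2$ entries of $z$. On $\mathcal Z$, its first derivatives with respect to entries of order $m$ have suprema summing to at most $M^m$, and its second derivatives are bounded by $C$.*

*Proof.* Let $m=m(l)$. On $\mathcal Z$ the first denominator in (8) is at least $D^{-2m}/8$ in absolute value. Therefore

$$|x_l(V)-x_l^*(V)|\le8(1+D)D^{-m}\le1/D,$$

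and the derivatives of $x_l(V)$ are at most $M^{m(l)}$. In particular $|x_l(V_{li})|\ge1/D$, while $x_l(U_l)=1$.

For any order $m$, we have $|z_{lm}(U_l)|\le2D^{2m}$ and $|x_l(\pi_{lm})|\ge D^{-m/4}$. Thus $|h_{lm}|\le D^{3m}$. The derivatives of $h_{lm}$ with respect to $z_{lm}(U_l)$ and the $x_l(V_{li})$ have suprema summing to at most $D^{m/4}+mD^{3m+1}\le D^{5m}$. The coordinate of $\vartheta$ is $D^{-5m}h_{lm}$, so the chain rule gives the first-order bound. The second-order bound holds because all denominators are bounded away from zero. ∎

**Proof of Theorem 1.** Since $q\le p/\gamma^2$, Step 4 uses at most $Cp^2$ moments. Clipping a product $Y$ changes its mean by at most $\tau EY^2$. By Bernstein's inequality, there is an event $\Omega$ of probability at least $1-p^{-2}$ on which all the moment errors are at most $C\tau$. On $\Omega$, (11) gives

$$|y_{lm}(V)-K(\pi_{lm},V)|\le C\tau.$$

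The assumption $n\ge Cs\log p$ makes $\tau$ smaller than any required constant. By (14) and (16), both $y$ and $y-R^t(\vartheta)$ lie in $\mathcal Z$ for $\vartheta\in\mathcal B_t$ and $t\le\eta$. The choice of constants gives

$$\sum_{m\ge m_0}M^m\varepsilon^{m/4}\le2^{-m_0}\le\eta/2\le1/8.$$

Lemmas 4 and 5 now yield three bounds:

1. The starting value satisfies $\|\vartheta^0-\vartheta^*\|_\infty\le\eta/2+C\tau\le\eta$.
2. Each coordinate $F$ of the map $\vartheta\mapsto\Psi(y-R^t(\vartheta))$ has $[F]_1\le1/8$.
3. The value of this map at $\vartheta^*$ is within $t^{m_0/4}/8+C\tau$ of $\vartheta^*$ in the maximum norm.

If $\vartheta^i\in\mathcal B_{t_i}$, it follows that

$$\|\vartheta^{i+1}-\vartheta^*\|_\infty\le t_i/4+C\tau\le t_i/2\le t_{i+1},$$

provided $C_1\ge4C$. After $\lceil\log_2n\rceil$ updates we have $t_i=C_1\tau$. Undoing the rescaling of the $X_j$ gives the stated bound.

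Steps 1 to 3 enumerate tuples of bounded length from $\mathcal S$, and Step 4 takes time polynomial in $p$. This gives the operation count. ∎

### A.2 Proof of Theorem 2

We continue to condition on the first half of the sample. Put $t=C_1\tau$, and note that $\tau\le n^{-\nu/2}$. On $\Omega$, the update with threshold $t$ is a $1/8$-contraction of $\mathcal B_t$ into itself. The output is therefore within $C/n$ of its fixed point $\widehat\vartheta$, and it suffices to study $\Delta=\widehat\vartheta-\vartheta^*$.

Let $\xi$ be the vector of errors of the clipped sample moments, and let $\bar\xi$ be the corresponding vector without clipping. All moments of each product $Y$ are bounded, so $E|Y|1\{|Y|>1/\tau\}\le C/n$. Hence, for every coordinate $b$,

$$E|\xi_b-\bar\xi_b|\le C/n,\qquad E\xi_b^2\le C/n. \tag{17}$$

Write the update as $F(\xi,\vartheta)$, defined on the convex set $\{\|\xi\|_\infty\le C\tau\}\times\mathcal B_t$. Each coordinate $F_a$ depends on boundedly many coordinates of $\xi$. Take the supremum of each partial derivative of $F_a$ over this whole set. These suprema are nonrandom, and by Lemmas 4 and 5:

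- those of the first derivatives in $\vartheta$ sum to at most $1/8$;
- those of all first and second derivatives sum to at most $C$.

Moreover, (11), (15) and $m_0\ge8/\nu$ give $\|F(0,\vartheta^*)-\vartheta^*\|_\infty\le C/n$.

The mean value theorem now gives, on $\Omega$,

$$|\Delta_a|\le\sum_bJ_{ab}|\Delta_b|+\sum_bJ'_{ab}|\xi_b|+C/n,$$

where $J$ and $J'$ are nonrandom and nonnegative, with row sums at most $1/8$ and $C$. Multiply by $1_\Omega$, take $L^2$ norms and maximise over $a$. By Minkowski's inequality and (17),

$$\max_aE\,\Delta_a^21_\Omega\le C/n. \tag{18}$$

Let $F_\vartheta$ and $F_\xi$ be the Jacobians at $(0,\vartheta^*)$. Taylor's formula gives

$$\Delta=F_\vartheta\Delta+F_\xi\bar\xi+\zeta .$$

By (17), (18), the bound on second derivatives and the Cauchy–Schwarz inequality, $\max_aE|\zeta_a|1_\Omega\le C/n$.

The rows of $(I-F_\vartheta)^{-1}$ have $\ell_1$ norm at most $8/7$. Consequently, for each $a$,

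$$\Delta_a=\big[(I-F_\vartheta)^{-1}F_\xi\bar\xi\big]_a+O_P(1/n).$$

The leading term is the sample mean of a linear combination of centred products of forms. Its coefficients have $\ell_1$ norm at most $C$, so the summands have bounded fourth moment. After rescaling, $|x_l^*(V')|\ge\gamma/2$. A Taylor expansion of the ratio gives the stated representation, and Lyapunov's theorem gives the normal limit.

For the interval, the batch estimates are conditionally independent and share the same $\varphi$. If $\sigma\ge n^{-0.1}$, the Lyapunov ratio is $O(n^{-0.2})$ and the remainder is $o_P(\sigma/\sqrt n)$. The studentised mean then converges in law to $t_{T-1}$. If $\sigma<n^{-0.1}$, then $\bar\theta-\theta=O_P(n^{-0.6})$, which is covered by the term $n^{-0.55}$. In both cases $S=O_P(n^{-1/2})$. ∎

### A.3 Proof of Theorem 3

Let $b_l^\top$ be row $l$ of $B$. Then $\Sigma b_l=\operatorname{Cov}(\mathbf X,Z_l)=a_l$. Put $\bar a=a_l/u_l$ and $\beta=b_l/u_l$, so that $\Sigma\beta=\bar a$ and $\|\beta\|_2\le C$.

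Split the second half of the sample into four equal parts. Step 4 on the first part gives $\widehat a$ with $\|\widehat a-\bar a\|_\infty\le C\tau$.

Put $\Sigma'=\Sigma/L$ and $\rho=1-L^{-2}$, so that $\|I-\Sigma'\|_{\mathrm{op}}\le\rho$. Let $\operatorname{soft}_\lambda$ denote coordinatewise soft thresholding. We use the second and third parts for two iterations of $O(\log n)$ steps each. At step $i$ we estimate $\Sigma'd$, for a vector $d$ determined by earlier steps, from a fresh block of about $cn/(i+1)^2$ observations. Coordinatewise medians of means have error at most $C(i+1)\tau\|d\|_2$ in the maximum norm. With probability tending to one this holds at all steps.

*A sparse estimate of $\beta$.* Start from $\beta_0=0$ and $z_0=\widehat a/L$. Set $\beta_{i+1}=\operatorname{soft}_\lambda(\beta_i+z_i)$, and obtain $z_{i+1}$ by subtracting the estimate of $\Sigma'(\beta_{i+1}-\beta_i)$ from $z_i$. Then

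$$\beta_i+z_i=\beta+w_i+\xi_i,\qquad w_i=(I-\Sigma')(\beta_i-\beta),$$

where $\xi_i$ is the accumulated estimation error.

Suppose $\|\xi_i\|_\infty\le\lambda/2$. On the support of $\beta$, coordinate $k$ of $\beta_{i+1}-\beta$ is at most $|w_{ik}|+2\lambda$ in absolute value. Off the support it is at most $(|w_{ik}|-\lambda/2)_+$. Thus

$$\|\beta_{i+1}-\beta\|_2\le\rho\|\beta_i-\beta\|_2+2\lambda\sqrt s,$$

$$\|\beta_{i+1}-\beta\|_1\le\sqrt s\,\|w_i\|_2+2\lambda s+2\|w_i\|_2^2/\lambda.$$

Stop at the first $i$ with $\rho^i\le\lambda\sqrt s$ and return $\widehat\beta=\beta_{i+1}$. Before that step the increments have norm at most $C\rho^i$, with $C$ independent of $\lambda$. The accumulated error is therefore at most $C_2\tau$, with $C_2$ independent of $\lambda$. The choice $\lambda=2C_2\tau$ closes the induction and gives

$$\|\widehat\beta-\beta\|_2^2\le Cs\tau^2,\qquad \|\widehat\beta-\beta\|_1\le Cs\tau. \tag{19}$$

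*A correction direction.* Let $\mathbf 1_j$ be the $j$th unit vector. Start from $v_0=0$, $z_0=\mathbf 1_j$ and $\lambda_0=0$. Set

$$d_i=\operatorname{soft}_{\lambda_i}(z_i),\qquad v_{i+1}=v_i+d_i/L,\qquad \lambda_{i+1}=\lambda_i+C(i+1)\tau\rho^i,$$

and obtain $z_{i+1}$ by subtracting the estimate of $\Sigma'd_i$ from $z_i$.

If $\|d_i\|_2\le\rho^i$, then $z_{i+1}$ differs from $(I-\Sigma')d_i$ by at most $\lambda_{i+1}$ in each coordinate. Hence $\|d_{i+1}\|_2\le\rho^{i+1}$. Also $\|z_i-(\mathbf 1_j-\Sigma v_i)\|_\infty\le\lambda_i\le C\tau$. Stopping when $\rho^i\le\tau$ gives a vector $v$ with

$$\|v\|_2\le C,\qquad \|\mathbf 1_j-\Sigma v\|_\infty\le C\tau. \tag{20}$$

*Debiasing.* We have the identities

$$\beta_j=\widehat\beta_j+v^\top\bar a-v^\top\Sigma\widehat\beta+(\mathbf 1_j-\Sigma v)^\top(\beta-\widehat\beta),$$

$$u_l^{-2}=2\widehat\beta^\top\bar a-\widehat\beta^\top\Sigma\widehat\beta+(\widehat\beta-\beta)^\top\Sigma(\widehat\beta-\beta).$$

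By (19) and (20), the last term of each is $O(s\tau^2)$.

On the fourth part of the sample, estimate $v^\top\Sigma\widehat\beta$ and $\widehat\beta^\top\Sigma\widehat\beta$ by sample moments. Estimate $v^\top\bar a=x_l^*(v^\top\mathbf X)$ and $\widehat\beta^\top\bar a=x_l^*(\widehat\beta^\top\mathbf X)$ by Step 4, after dividing these forms by a constant so that their norms are at most one. By (18) and Chebyshev's inequality, all four errors are $O_P(n^{-1/2})$. Since $B_{lj}=\pm|u_l|\beta_j$ and $c_1\le|u_l|\le1$, the theorem follows. ∎

### A.4 Proof of Theorem 4

Below, all $G_j$ are independent standard normal variables.

*(a)* Let $X_1=Z$ and $X_j=G_j+tZ\,1\{j=J\}$ for $j\ge2$, where $J\in\{2,\dots,p\}$ and $t=\tau/2\le1/2$. If $\tau>1$, no estimator can have uniformly nontrivial accuracy, and the bound in (a) is to be read with $\tau$ capped at one; take $t=1/2$ in that case. Reducing $t$ by a constant factor ensures the eigenvalue condition. The divergence of the sample from the model with $t=0$ is $nt^2/2\le(\log p)/8$. By Fano's inequality, every estimator of $J$ fails with probability at least $1/2$ for some $J$. An estimate of the column with standardised error below $t/4$, after any rescaling, would identify $J$ as the maximiser of $|\widehat A_{j1}|$ over $j\ge2$. This proves (a). As stated, it needs $\log p\le n$, which includes the whole range of Theorem 1.

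Parts (b) and (c) use a mixture bound of the kind found in Ren et al. (2015) and Cai and Guo (2017). Split the coordinates $3,\dots,p$ into $s'\le s$ blocks of size $N=\lfloor(p-2)/s'\rfloor$, ignoring any remainder. Let the unit vector $v$ have one entry $1/\sqrt{s'}$ in each block, placed uniformly at random.

Let $Q$ be a law under which $\mathbf X_{3:p}$ is standard normal and independent of $(X_1,X_2)$. Suppose that

$$dP_v/dQ=\ell_v=\ell(X_1,X_2,v^\top\mathbf X_{3:p}),\qquad E_Q(\ell_v\mid X_1,X_2)=1,\qquad \omega=\operatorname{Var}_Q\ell_v .$$

Expand $\ell$ in Hermite polynomials of its last argument. Since $0\le v^\top v'\le1$, this gives $E_Q\ell_v\ell_{v'}\le1+\omega\,v^\top v'$. Therefore

$$1+\chi^2\big(E_vP_v^n,\,Q^n\big)\le Ee^{n\omega\,v^\top v'}\le\big(1+e^{n\omega/s'}/N\big)^{s'}. \tag{21}$$

If $p\ge s^3$ and $n\omega\le(s'\log p)/6$, the right side tends to one.

*(b)* Under $Q$, let $X_1=Z_1$ and let all other variables be standard normal, so that $q=1$. Under $P_v$, replace the component of $\mathbf X_{3:p}$ along $v$ by an independent factor whose law has finite $\chi^2$ divergence $\omega$ from $N(0,1)$. Then $q=2$, and both loadings are $s$-sparse. With $s'=s$ and $n\le cs\log p$, (21) shows that the mixture and $Q^n$ have total variation distance tending to zero.

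*(c)* Let $Z$ have a density $f$ with Lipschitz logarithm. Put $s'=s-2$. For a small $t>0$ and $\iota\in\{0,1\}$, define

$$X_1=Z+t\,v^\top\mathbf G_{3:p},\qquad X_2=G_2,\qquad \mathbf X_{3:p}=\mathbf G_{3:p}+\iota\,t\,v\,G_2 .$$

The eigenvalues of $\Sigma$ lie in $[1/2,2]$, and

$$Z=X_1+\iota t^2X_2-t\,v^\top\mathbf X_{3:p}.$$

Thus the loading is $s$-sparse and $B_{12}=\iota t^2$.

For both values of $\iota$, the variables $X_1$ and $X_2$ are independent, and $X_1$ has density $f_t=f*N(0,t^2)$. Let $Q$ have this law for $(X_1,X_2)$. Then

$$\ell(x_1,x_2,w)=\exp\big(\iota tx_2w-\iota t^2x_2^2/2\big)\,\frac{f(x_1-tw+\iota t^2x_2)}{f_t(x_1)} .$$

The Lipschitz property gives $|\log\ell|\le Ct(1+x_2^2+w^2)$, so $\omega\le Ct^2$ for small $t$. Take $t^2=c\min(1,s'\log p/n)$. By (21), both mixtures converge to $Q^n$ in total variation. Their values of $|B_{12}|$ differ by $t^2$, which gives the second term of the bound.

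For the first term, compare $X_1=Z$ with $X_1=Z-tG_2$, where $X_j=G_j$ for $j\ge2$. The values of $B_{12}$ are $0$ and $t$. The $\chi^2$ divergence per observation is at most $Ct^2$. With $t=c/\sqrt n$, the two samples have total variation distance at most $1/3$. The larger of the two bounds is at least half their sum. ∎

### A.5 Proof of Corollary 1

Here $A=(I-\Lambda)^{-1}\operatorname{diag}(\|e_j\|)$ and $\mathbf W=0$. In a topological order, $\widetilde A$ is triangular with diagonal entries at least $\rho$. Every principal $2\times2$ minor is therefore at least $\rho^2$, and Theorem 1 applies with $s=2$ and $\gamma=\rho^2/2$.

It remains to match the estimated columns with the variables. Let $\widehat\sigma_j$ be the estimate of $\|X_j\|$ from Lemma 1, and keep the entries with $|\widehat A_{jl}|\ge\rho\widehat\sigma_j/4$. Since $\tau$ is small, the retained pattern contains the true diagonal and is contained in the true triangular pattern. It thus has a unique perfect matching, which gives the correct labels.

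The total effect of $X_l$ on $X_j$ is $A_{jl}/A_{ll}$. By Theorem 1, $\widehat A_{jl}/\widehat A_{ll}$ estimates it to within $C\tau\|X_j\|/\|X_l\|$. ∎
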